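# On stochastic network design under user equilibrium with capacity constraints: Exact worst-case bounds for finitely many scenarios, and the limits of discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a basic stochastic bilevel traffic model with joint upper-level constraints. Link capacities are bought at linear cost, and links may be left unbuilt. For almost every realization of a random, inelastic demand, the user equilibrium flow must stay within capacity. For $K$ demand scenarios and continuous, strictly increasing volume–delay functions, one explicit constant $\rho_K$ plays three roles. It is the worst-case ratio between the optimal investment and that needed under central routing. It is the worst-case jump of the optimal investment under arbitrarily small changes in demand. It is also the threshold below which the optimal investment is NP-hard to approximate. For the standard BPR function, with times and costs proportional to link lengths, $\rho_K=(20K+3)/23$. For standard BPR, affine and pure power functions, a convex program attains $\rho_K$ to any accuracy, with a design that is continuous in the demands.

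We then consider continuous distributions, for a common Lipschitz volume–delay function with positive free-flow time. If the demand varies along a line segment, the two end points determine the optimal investment within a factor independent of the network. If it varies over a three-dimensional box and one further point, no fixed number of scenarios does so. Finally, a system-wide chance constraint leaves the jumps unbounded, whereas link-wise chance constraints keep the investment within an explicit factor of that under central routing, for every bounded demand distribution.

**Keywords:** traffic equilibrium, network design, stochastic mathematical program with equilibrium constraints, joint upper-level constraints, solution stability, approximation threshold, discretization, chance constraints.

## 1 Introduction and motivation

### 1.1 Motivation

A road network is usually dimensioned to a level of service: on every link, the ratio of volume to capacity must remain below a prescribed value. The planner chooses the capacities before the demand is known, and the travellers then choose their routes. This is a stochastic mathematical program with equilibrium constraints (SMPEC). Its upper-level constraints are *joint*, since they involve both the design and the response.

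Patriksson (2008) gives stability and discretization theorems for SMPEC traffic models without joint constraints. For models with such constraints he expects stability to fail, by analogy with stress constraints in structural optimization. He asks whether a reformulation can restore it, whether sound algorithms can be built on such a reformulation, and whether chance constraints help.

We answer these questions quantitatively for capacity constraints. The point of comparison is the stochastic program in which the planner may also route the traffic in each scenario. With finitely many scenarios this is a linear program (cf. Gomory & Hu 1964), and its optimal value is continuous in the demands. Its worst-case distance from the SMPEC turns out to measure exactly how unstable the SMPEC is, and how hard it is to approximate.

### 1.2 Network design under equilibrium and under uncertainty

The closest earlier results concern deterministic design without joint constraints. Marcotte (1986) analyzes heuristics for minimizing investment plus equilibrium travel time. Gairing *et al.* (2017) prove this problem APX-hard and improve the guarantees. Roughgarden (2006) and Bhaskar *et al.* (2014) obtain tight hardness results for minimizing travel time by link removal and by budgeted improvement, respectively.

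Capacity constraints on equilibrium flows appear in reserve capacity models (Wong & Yang 1997). Robust network design compares routing schemes controlled by the planner (Goyal *et al.* 2011). On the stochastic side, Cromvik & Patriksson (2010) extend the stability theory to stationary points, and Fabiani (2021) gives scenario-based feasibility certificates for traffic equilibria. Li *et al.* (2026) optimize capacities and adaptive tolls under incomplete information. We know of no earlier worst-case analysis of the problem studied here.

Several of our tools are borrowed. Bounding a network quantity link by link, with a tight example on parallel routes, follows Roughgarden (2003) and Correa *et al.* (2004). Lemma 2 adapts the fully stressed designs of structural optimization (e.g., Razani 1965). The program in Section 5.1 is a multi-scenario relative of the convex heuristics of Marcotte (1986). The use of disjoint paths in Section 5.2 follows Roughgarden (2006). The instability itself is a traffic counterpart of the singular optima of stress-constrained structures (Kirsch 1990; Evgrafov & Patriksson 2003).

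### 1.3 Outline

Section 2 defines the model and the constant $\rho_K$. Section 3 proves that $\rho_K$ is the exact worst-case gap to the stochastic program for $K$ scenarios. Section 4 proves that it is the exact size of the instability, and treats chance constraints. Section 5 gives a stable algorithm for a family of BPR functions and the matching hardness result. It then shows that discretization works for one-dimensional demand sets and fails for three-dimensional ones, under the assumptions stated there. Section 6 discusses tolls and open questions.

## 2 An SMPEC traffic model with capacity constraints

### 2.1 Traffic equilibrium

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a directed network with a set $\mathcal C$ of origin–destination (OD) pairs, each joined by some route. Routes are simple paths. A *design* is a vector $x\in\mathbb R_+^{\mathcal L}$ of capacities. It costs $c^{\mathrm T}x$, where every $c_e>0$.

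Link $e$ is *built* if $x_e>0$. As in topology optimization, an unbuilt link is absent. A built link with flow $v_e$ has saturation $\theta_e=v_e/x_e$ and travel time $c_e\tau_e(\theta_e)$.

The functions $\tau_e$ belong to a class $\mathcal T$ of continuous, strictly increasing functions $\mathbb R_+\to\mathbb R_+$ satisfying
$$\min_{\tau\in\mathcal T}\tau(1)=1 .$$
For a given network, this normalization only fixes the unit of time, and the factor $c_e$ in the travel time is no restriction. If times and costs are both proportional to link lengths, with a common volume–delay function, then $\mathcal T$ has one element. We write $H(\theta)=\theta\tau(\theta)$, and $H_e$ for the function associated with $\tau_e$.

A design *serves* a demand $d\in\mathbb R_+^{\mathcal C}$ if every pair with positive demand has a route of built links. The Wardrop equilibrium link flow $v=v(x,d)$ is then the unique minimizer of the strictly convex objective of Beckmann *et al.* (1956). It satisfies
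$$\sum_e c_e\tau_e(\theta_e)(w_e-v_e)\ge0 \tag{1}$$
for every flow $w$ that routes $d$ on built links. By the maximum theorem, $v$ is continuous in $(x,d)$ as long as the set of built links is fixed.

### 2.2 The design problem and its relaxation

Let the demand have a distribution $\mathrm P$ with compact support $D$. By continuity in $d$, the capacity constraints hold almost surely if and only if they hold on all of $D$. The design problem is therefore to
$$
(\mathrm{UE}_D)\quad
\begin{cases}
\text{minimize } & c^{\mathrm T}x,\\
\text{subject to } & x\text{ serves }d\ \text{ and }\ v(x,d)\le x,\qquad d\in D.
\end{cases}
$$
The stochastic program $(\mathrm{SP}_D)$ has the same objective, and requires only that each $d\in D$ have *some* routing $w\le x$. We denote optimal values by $\operatorname{val}$, and an optimal design for $(\mathrm{SP}_D)$ by $x^0$. Clearly $\operatorname{val}(\mathrm{SP}_D)\le\operatorname{val}(\mathrm{UE}_D)$. Replacing $D$ by its convex hull does not change $(\mathrm{SP}_D)$.

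For an integer $K\ge1$, define
$$
\rho_K(\tau):=\max\Big\{\sum_{k=1}^K\tau(\theta_k)\ \Big|\ \theta\in\mathbb R_+^K,\ \sum_{k=1}^K\theta_k\tau(\theta_k)\le1\Big\},
\qquad
\rho_K:=\sup_{\tau\in\mathcal T}\rho_K(\tau). \tag{2}
$$
We assume that $\rho_K$ is finite, as it is for every finite class. Lemma 7 gives the following values for one-element classes.

| $\tau(\theta)$ | $\rho_K$ |
|---|---|
| $\theta^p$, $p\ge 1$ | $K^{1/(p+1)}$ |
| $a+b\theta$, $a+b=1$ | $\big(Ka+\sqrt{K^2a^2+4Kb}\big)/2$ |
| $(1+0.15\,\theta^4)/1.15$ (standard BPR) | $(20K+3)/23$ |

## 3 Existence and cost of optimal designs

**PROPOSITION 1** (existence of optimal solutions) *The problem $(\mathrm{UE}_D)$ has an optimal solution.*

PROOF. A design whose capacities all exceed the largest total demand is feasible. Since $c>0$, it suffices to prove that the feasible set is closed.

Let feasible designs $x^n$ converge to $x$, and fix $d\in D$. Along a subsequence, the equilibrium route flows converge. The limit routes $d$ and has link flow at most $x$, so it uses only links built in $x$. These links are built in $x^n$ for large $n$, and their travel times converge. Hence the Wardrop conditions pass to the limit. □

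**LEMMA 2** (self-consistent designs) *Let $\nu>0$.*

*(a) For every finite measure $\mu$ on $D$ there is a design with all $x_e\ge\nu$ such that $\int H_e(\theta_e)\,d\mu\le1$ for every link, and*
$$c^{\mathrm T}x\le\nu\sum_ec_e+\sum_ec_ex^0_e\int\tau_e(\theta_e)\,d\mu .$$

*(b) There is a design with all $x_e\ge\nu$ such that $\max_{d\in D}\theta_e\le1$ for every link, with equality whenever $x_e>\nu$.*

PROOF. Put $F_e(x)=1-\int H_e(\theta_e)\,d\mu$ in case (a), and $F_e(x)=1-\max_D\theta_e$ in case (b). The map $F$ is continuous on each box $[\nu,R]^{\mathcal L}$. Link flows are uniformly bounded, so for large $R$ we have $F_e(x)>0$ whenever $x_e=R$.

By Brouwer's theorem, some $x$ equals the projection of $x-F(x)$ onto the box. At this point $F(x)\ge0$, and $F_e(x)=0$ whenever $x_e>\nu$. This proves (b) and the first part of (a).

In case (a) it follows that
$$x_e\le\nu+x_e\int H_e(\theta_e)\,d\mu=\nu+\int v_e\tau_e(\theta_e)\,d\mu .$$
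All links are built, so for each $d$ we may apply (1) with a routing $w\le x^0$. This gives
$$\sum_ec_ev_e\tau_e(\theta_e)\le\sum_ec_ex_e^0\tau_e(\theta_e). \tag{3}$$
Integrating (3) completes the proof. □

The lower bounds for finitely many scenarios all come from one *test network*. Its parameters are a function $\tau\in\mathcal T$ and positive numbers $\hat\theta_k,\ell_k,\eta$ with
$$\sum_{k=1}^K H(\hat\theta_k)\le1,\qquad \ell_k+\eta\le\tau(\hat\theta_k),\quad k=1,\dots,K. \tag{4}$$
It has origins $o_1,\dots,o_K$, a hub $u$, a destination $z$, and the following links:

- a *trunk* $(u,z)$ with unit cost $1$ and function $\tau$;
- *connectors* $(o_k,u)$ with unit cost $\eta$;
- *side roads* $(o_k,w_k)$ with unit cost $\ell_k$;
- for each $k$, a separate subnetwork from $w_k$ to $z$, called a *tail*, whose unit costs sum to at most $\eta$.

Every link other than the trunk has a function $\tau^\circ\in\mathcal T$ with $\tau^\circ(1)=1$. Scenario $k$ has unit demand from $o_k$ to $z$, and *local* demands of size $\varepsilon\ge0$ within side road $k$ and its tail. In the *basic* test network, the tail is the single link $(w_k,z)$, and the local OD pairs are $(o_k,w_k)$ and $(w_k,z)$.

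For each $\gamma<\rho_K$, continuity in (2) allows us to choose the parameters, with $\ell_k$ and $\eta$ rational, so that
$$\sum_k\ell_k>\gamma\,\big(1+(K+1)\eta\big). \tag{5}$$

**LEMMA 3** (the test network) *Let $S$ be a set of scenarios. Suppose that, for each $k\in S$, the design $x$ is feasible in scenario $k$ and builds a route from $o_k$ to $z$ through side road $k$. Then $c^{\mathrm T}x\ge\sum_{k\in S}\ell_k$.*

PROOF. Let $\xi$ be the capacity of the trunk, and let $k\in S$. No saturation exceeds one in scenario $k$, so the side route takes time at most $\ell_k+\eta\le\tau(\hat\theta_k)$. If the trunk is used, its time is no larger. Its flow is therefore at most $\hat\theta_k\xi$.

The remaining demand uses side road $k$, whose capacity must be at least $1-\hat\theta_k\xi$. By (4), $\sum_k\ell_k\hat\theta_k\le1$, and so
$$c^{\mathrm T}x\ge\xi+\sum_{k\in S}\ell_k(1-\hat\theta_k\xi)\ge\sum_{k\in S}\ell_k .\qquad\square$$

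**THEOREM 4** (the exact price of user equilibrium) *If $D$ has at most $K$ points, then*
$$\operatorname{val}(\mathrm{SP}_D)\le\operatorname{val}(\mathrm{UE}_D)\le\rho_K\operatorname{val}(\mathrm{SP}_D).$$
*For every $K$ and $\mathcal T$ the constant is best possible, even for acyclic networks.*

PROOF. Apply Lemma 2(a) to the counting measure. In each scenario $H_e(\theta_e)\le1\le H_e(1)$, so the design is feasible. By (2), its cost is at most $\nu\sum_ec_e+\rho_Kc^{\mathrm T}x^0$. Letting $\nu\to0$ gives the upper bound.

For sharpness, take the basic test network with (5) and $\varepsilon>0$. The local demands force all side roads and tails to be built. Lemma 3 gives $\operatorname{val}(\mathrm{UE}_D)\ge\sum_k\ell_k$. Under central routing, the unit demands can all use the trunk. Hence $\operatorname{val}(\mathrm{SP}_D)\le1+(K+1)\eta$ for small $\varepsilon$. □

Under central routing, sharing capacity between $K$ scenarios saves at most a factor $K$ compared with providing for each separately. For the standard BPR function $\rho_K\approx0.87K$, so free route choice can cancel nearly all of this saving.

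## 4 Solution stability

Fix a network, and let $V(\mathbf d)$ be the optimal value of $(\mathrm{UE}_D)$ for the scenario list $\mathbf d=(d^1,\dots,d^K)$.

**THEOREM 5** (the exact size of the instability) *For every network and every $\mathbf d\ne0$, all limit points of $V(\mathbf d')/V(\mathbf d)$ as $\mathbf d'\to\mathbf d$ lie in $[1/\rho_K,\rho_K]$. Conversely, for each $0<\gamma<\rho_K$ there is a network with the following properties.*

*(a) For some $\mathbf d$, we have $\limsup_{\mathbf d'\to\mathbf d}V(\mathbf d')>\gamma V(\mathbf d)$.*

*(b) Every continuous map from scenario lists to feasible designs costs more than $\gamma V(\mathbf d)$ at some $\mathbf d$.*

*(c) Every continuous lower bound on $V$ is smaller than $V(\mathbf d)/\gamma$ at some $\mathbf d$.*

PROOF. Let $m_j$ be the length of a shortest route for pair $j$, measured by $c$. Extra demand can be accommodated along these routes. Hence the optimal value of the stochastic program changes by at most $\sum_jm_j\max_k|d_j'^k-d_j^k|$, and is continuous. Theorem 4 now gives the first assertion.

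Take the basic test network with (5), and denote its scenario list by $\mathbf d_\varepsilon$. Lemma 3 gives $V(\mathbf d_\varepsilon)\ge\sum_k\ell_k$ for every $\varepsilon>0$. At $\varepsilon=0$ it is feasible to build only the trunk and the connectors, each with capacity one. Thus $V(\mathbf d_0)\le1+K\eta$, which proves (a).

A continuous feasible rule costs at least $\sum_k\ell_k$ for $\varepsilon>0$, and hence also at $\varepsilon=0$. This proves (b). A continuous lower bound is at most $1+K\eta$ at $\varepsilon=0$, and hence at most $1+(K+1)\eta$ for small $\varepsilon>0$. This proves (c). □

Parts (b) and (c) cover stable restrictions and stable relaxations of the problem, however they are constructed. By Theorem 4, the stochastic program is a best possible stable relaxation. Theorem 8 gives a matching design rule for a family of BPR functions.

We next consider chance constraints with a violation level $\alpha\in(0,1)$. The design must still serve every $d\in D$. The constraint $v\le x$ is replaced by either
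$$\mathrm P(v\le x)\ge1-\alpha\qquad\text{(system-wide)}$$
or
$$\mathrm P(v_e\le x_e)\ge1-\alpha,\quad e\in\mathcal L\qquad\text{(link-wise)}.$$
Optimal values are understood as infima.

**THEOREM 6** (chance constraints) *Fix $\mathcal T$ and $\alpha\in(0,1)$.*

*(a) Under the system-wide constraint, the ratio of the optimal value to $\operatorname{val}(\mathrm{SP}_D)$ is unbounded over networks and finitely supported distributions. So is the factor by which the optimal value can jump.*

*(b) Let $K=\lceil1/\alpha\rceil-1$. Under the link-wise constraints, the supremum of that ratio over networks and compactly supported distributions lies in $[\rho_K,\ \rho_K+2\rho_1]$.*

PROOF. (a) Use the basic test network with $N$ equally likely scenarios. Let all $\hat\theta_k$ equal the solution $\hat\theta$ of $H(\hat\theta)=1/N$. Put $\ell_k=\tau(\hat\theta)/2$ and $\eta=\min\{\tau(\hat\theta)/2,1/N\}$.

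At $\varepsilon=0$ the optimal value is at most $2$, and $\operatorname{val}(\mathrm{SP}_D)\le3$ for small $\varepsilon$. For $\varepsilon>0$, at least $(1-\alpha)N$ scenarios must be feasible. Lemma 3 then gives the lower bound
$$(1-\alpha)N\tau(\hat\theta)/2=(1-\alpha)/(2\hat\theta),$$
which tends to infinity with $N$.

(b) We have $K<1/\alpha\le K+1$. With $K$ equally likely scenarios no violation is allowed, so the lower bound follows from Theorem 4.

For the upper bound, apply Lemma 2(a) with $\mu=\mathrm P/\alpha$. Markov's inequality gives $\mathrm P(\theta_e>1)\le\alpha$. Fix a link, omit its index, and let $\vartheta$ be the nonincreasing rearrangement of its saturation on $(0,1/\alpha)$. Since $\sum_{k=1}^KH(\vartheta(k))\le\int_0^KH(\vartheta)\le1$, we have
$$\int_1^{1/\alpha}\tau(\vartheta)\le\sum_{k=1}^K\tau(\vartheta(k))\le\rho_K .$$
Let $H(\bar\theta)=1$, so that $\tau(\bar\theta)=1/\bar\theta=\rho_1(\tau)$. The inequality $\tau(\theta)\le\tau(\bar\theta)+H(\theta)/\bar\theta$ gives $\int_0^1\tau(\vartheta)\le2\rho_1$. Insert these two bounds in Lemma 2(a), and let $\nu\to0$. □

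## 5 Solution approaches

### 5.1 A stable convex approach

In this subsection every link has a BPR function $\tau(\theta)=a+b\theta^p$, with $a\ge0$, $b>0$ and $p\ge1$. The parameters may differ between links. We assume that each link satisfies
$$a=0,\qquad\text{or}\qquad p=1,\qquad\text{or}\qquad b\le(p-1)a. \tag{6}$$
The last alternative says that the time at capacity is at most $p$ times the free-flow time. The standard values $p=4$ and $b=0.15a$ satisfy it. Let $\bar\theta\in(0,1]$ solve $H(\bar\theta)=1$.

**LEMMA 7** (a multiplier for (2)) *Under (6), there is an explicit $\beta>0$ such that*
$$\beta+K\big(\tau(\theta)-\beta H(\theta)\big)\le\rho_K(\tau),\qquad0\le\theta\le\bar\theta. \tag{7}$$
*If $a=0$ or $p=1$, then $\rho_K(\tau)=K\tau(\theta^*)$, where $H(\theta^*)=1/K$. If $b\le(p-1)a$, then $\rho_K(\tau)=\tau(\bar\theta)+(K-1)a$.*

PROOF. In the first two cases, $\tau'/H'$ equals $p/((p+1)\theta)$ or $b/(a+2b\theta)$, and is decreasing. Put $\beta=\tau'(\theta^*)/H'(\theta^*)$. Then $\tau-\beta H$ is maximal at $\theta^*$, so the left side of (7) is at most $K\tau(\theta^*)$. This value is attained in (2) at $(\theta^*,\dots,\theta^*)$.

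In the third case, the derivative of
$$\frac{\tau(\theta)-a}{H(\theta)}=\frac{b\theta^{p-1}}{a+b\theta^p}$$
has the sign of $(p-1)a-b\theta^p$, which is nonnegative on $(0,1]$. With $\beta=\tau(\bar\theta)-a$, we obtain $\tau-\beta H\le a$ on $[0,\bar\theta]$. The left side of (7) is thus at most $\tau(\bar\theta)+(K-1)a$. This value is attained in (2) at $(\bar\theta,0,\dots,0)$.

Finally, every feasible point of (2) satisfies $\sum_k\tau(\theta_k)\le\beta+\sum_k(\tau-\beta H)(\theta_k)$. The values found are therefore the maxima. □

Let $d^1,\dots,d^K$ be the scenarios, not all zero, and let $\delta\in(0,1/2]$. Take $x^0$ to be the optimal design of least Euclidean norm for the linear program $(\mathrm{SP}_D)$. Put
$$\nu=\frac{\delta\,c^{\mathrm T}x^0}{\sum_ec_e},\qquad l_e=\beta_ex_e^0+\nu .$$
Consider the problem of minimizing, over $x\ge l$ and routings $v^k$ of $d^k$, the function
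$$
\sum_ec_e\left\{\frac{p_eb_e\bar\theta_e^{\,p_e+1}}{p_e+1}\left[\Big(1-\frac\delta2\Big)x_e+\frac{\delta\nu^2}{2x_e}\right]
+\sum_{k=1}^K\left[a_ev_e^k+\frac{b_e(v_e^k)^{p_e+1}}{(p_e+1)x_e^{p_e}}\right]\right\}. \tag{8}
$$
This problem has no equilibrium constraints and no capacity constraints. Both follow from its optimality conditions.

**THEOREM 8** (a stable design with the optimal guarantee) *Under (6), problem (8) is convex and has a unique optimal design $x$. This design is feasible in $(\mathrm{UE}_D)$, depends continuously on $(d^1,\dots,d^K)$, and satisfies*
$$c^{\mathrm T}x\le\frac{\rho_K+\delta}{1-\delta}\operatorname{val}(\mathrm{SP}_D).$$
*For rational data and integer exponents encoded in unary, a feasible design of cost at most $(1+\delta)c^{\mathrm T}x$ can be computed in time polynomial in the input size and $\log(1/\delta)$.*

PROOF. The function $v^{p+1}/x^p$ is jointly convex. Thus (8) is convex, and its first bracket makes it strictly convex and coercive in $x$. This gives existence and uniqueness.

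*Feasibility.* For fixed $x$, the terms in $v^k$ form Beckmann's objective. Hence $v^k=v(x,d^k)$ at the optimum. The optimality condition for $x_e$ reads
$$\sum_k(\theta_e^k/\bar\theta_e)^{p_e+1}\le1-\frac\delta2-\frac{\delta\nu^2}{2x_e^2},\qquad\text{with equality if }x_e>l_e. \tag{9}$$
The right side lies in $[1-\delta,1-\delta/2]$. Therefore $\theta_e^k<\bar\theta_e\le1$.

*Cost.* On $[0,\bar\theta_e]$ we have $H_e(\theta)\ge(\theta/\bar\theta_e)^{p_e+1}$. By (9),
$$(1-\delta)(x_e-l_e)\le(x_e-l_e)\sum_kH_e(\theta_e^k).$$
Multiply by $c_e$ and sum. Using (3), the inequality $l_e\ge\beta_ex_e^0$, and then (7), we obtain
$$(1-\delta)\,c^{\mathrm T}(x-l)\le\sum_ec_ex_e^0\sum_k(\tau_e-\beta_eH_e)(\theta_e^k)\le\sum_ec_ex_e^0(\rho_K-\beta_e).$$
Since $c^{\mathrm T}l=\sum_ec_e\beta_ex_e^0+\delta c^{\mathrm T}x^0$, the cost bound follows.

*Continuity.* The solution set of a solvable linear program is Lipschitz continuous in its right-hand side (Mangasarian & Shiau 1987). Hence $x^0$, $\nu$ and $l$ are continuous in the demands. Express (8) in terms of $x-l$ and the fractions of each demand on each route. The feasible set is then fixed, and the optimal designs are locally bounded by the cost bound. The maximum theorem and uniqueness give continuity. The cost bound also gives continuity at zero demand, where we set $x=0$.

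*Computation.* The vector $x^0$ is found by linear and convex quadratic programming. In the link–node representation of (8), all variables can be bounded by numbers of polynomial bit length, and $x_e\ge\nu$. On this domain, the Lipschitz constant of (8) and its modulus of strong convexity in $x$ have bounds of polynomial bit length. The numbers $\bar\theta_e$ and $\beta_e$ can be evaluated by bisection. The ellipsoid method (Grötschel *et al.* 1988) therefore finds $\tilde x$ with $\|\tilde x-x\|_\infty\le\zeta<\nu/2$ in time polynomial in the input size and $\log(1/\zeta)$.

Fix a scenario, and let $v$ and $\tilde v$ be the equilibria of the two designs. Adding their inequalities (1), and using $(y^p-z^p)(y-z)\ge|y-z|^{p+1}$ for $y,z\ge0$, gives
$$\sum_e\frac{c_eb_e}{\tilde x_e^{p_e}}|\tilde v_e-v_e|^{p_e+1}\le\sum_ec_e\big|\tau_e(v_e/x_e)-\tau_e(v_e/\tilde x_e)\big|\,|\tilde v_e-v_e| .$$
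The right side is at most $\zeta$ times a number of polynomial bit length. By (9), $v_e/x_e\le(1-\delta/2)^{1/(p_e+1)}$. Thus a polynomial value of $\log(1/\zeta)$ ensures both $\tilde v\le\tilde x$ and $c^{\mathrm T}\tilde x\le(1+\delta)c^{\mathrm T}x$. □

### 5.2 The guarantee cannot be improved

**THEOREM 9** (the approximation threshold) *Fix $K$, any class $\mathcal T$ as in Section 2, and a number $\gamma$ with $1\le\gamma<\rho_K$. For instances with $K$ scenarios, it is NP-hard to compute a number between $\operatorname{val}(\mathrm{UE}_D)$ and $\gamma\operatorname{val}(\mathrm{UE}_D)$.*

PROOF. Let $Q$ be a directed graph with distinct nodes $s_1,t_1,s_2,t_2$. It is NP-complete to decide whether $Q$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune *et al.* 1980). We may assume that each of the two paths exists separately.

Use the test network with (5). Tail $k$ is a copy of $Q$, with $w_k=s_1$, together with a link $(t_2,z)$. Divide the cost $\eta$ equally among its links. The local OD pairs of scenario $k$ are $(o_k,s_1)$, $(s_1,t_1)$, $(s_2,t_2)$ and $(t_2,z)$, in copy $k$. Choose a rational $\varepsilon>0$ with $\varepsilon\sum_k(\ell_k+\eta)\le\eta$.

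Suppose that disjoint paths exist. Give capacity one to the trunk and the connectors. Give capacity $\varepsilon$ to the side roads, the two paths in each copy, and the links $(t_2,z)$. No built route leads from $s_1$ to $t_2$, so every OD pair has exactly one route. The design is feasible and costs at most $1+(K+1)\eta$.

Suppose that disjoint paths do not exist. In each copy, a feasible design must build the side road, the link $(t_2,z)$, and paths for the two middle pairs. These paths share a node, so a route from $s_1$ to $t_2$ is built. By Lemma 3, the cost is at least $\sum_k\ell_k$. By (5), an approximation within the factor $\gamma$ distinguishes the two cases. □

By Theorem 4, the number $\rho_K\operatorname{val}(\mathrm{SP}_D)$ approximates the optimal value within the factor $\rho_K$. Unless P = NP, the threshold for the value is thus exactly $\rho_K$, for every class. Under (6), Theorem 8 shows that it is also the threshold for computing designs. In the worst case, requiring stability then costs nothing beyond requiring a polynomial running time.

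### 5.3 Discretization approaches

The multi-load approach replaces $D$ by a finite subset. We ask whether a fixed number of scenarios can determine the optimal investment within a factor independent of the network. For $(\mathrm{SP}_D)$ and a polytope $D$, the vertices suffice exactly. For $(\mathrm{UE}_D)$, the answer depends on the dimension of $D$.

Throughout this subsection $\mathcal T=\{\tau\}$, with $\tau_0:=\tau(0)>0$. In a feasible design, the time on a built link $e$ then lies in $[\tau_0c_e,c_e]$.

**THEOREM 10** (one-dimensional uncertainty) *Suppose that $\tau$ has Lipschitz constant $\Lambda$ on $[0,1]$, and that $D$ is a union of $M$ line segments. Let $D'$ be the set of their end points. Then*
$$\operatorname{val}(\mathrm{UE}_{D'})\le\operatorname{val}(\mathrm{UE}_D)\le C\operatorname{val}(\mathrm{SP}_{D'})\le C\operatorname{val}(\mathrm{UE}_{D'}),\qquad C=\frac{18M\Lambda^2}{\tau_0(1-\tau_0)^2}.$$
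*For a BPR function of degree $p$, one may take $C=18Mp^2/\tau_0$.*

PROOF. Only the middle inequality needs proof. Write $W=\operatorname{val}(\mathrm{SP}_{D'})=\operatorname{val}(\mathrm{SP}_D)$, and take the design of Lemma 2(b). Put
$$y_e(d)=\tau(\theta_e(d))-\tau_0,\qquad\|y\|^2=\sum_ec_ex_ey_e^2 .$$
Let $\pi_j$ be the equilibrium time of pair $j$, and $v_{ej}$ its flow on link $e$. Let $m_j$ be as in the proof of Theorem 5. All links are built and within capacity, so $\pi_j\le m_j$. For every $d\in D$ we thus have
$$\sum_ec_ev_{ej}\le m_jd_j/\tau_0,\qquad\sum_jm_jd_j\le W. \tag{10}$$
In particular, $\|y(d)\|^2\le\Lambda^2\sum_ec_ev_e\le\Lambda^2W/\tau_0$.

Let $d,d'\in D$ be positive on the same OD pairs, and omit the other pairs. Put $\Delta=y(d')-y(d)$, and mark quantities at $d'$ by primes. The Lipschitz property and the Wardrop conditions give
$$\|\Delta\|^2/\Lambda\le\sum_ec_e\Delta_e(v_e'-v_e)\le\sum_j(\pi_j'-\pi_j)(d_j'-d_j).$$
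Put $r_j=|d_j'-d_j|/\min\{d_j,d_j'\}$. Since $d_j(\pi_j'-\pi_j)\le\sum_ec_e\Delta_ev_{ej}$, a term with $d_j'>d_j$ is at most $r_j\sum_ec_e\Delta_e^+v_{ej}$. Symmetrically, a term with $d_j'<d_j$ is at most $r_j\sum_ec_e\Delta_e^-v'_{ej}$.

Apply the Cauchy–Schwarz inequality over the pairs $(e,j)$, using $v,v'\le x$ and (10). The result is
$$\|y(d')-y(d)\|^2\le\frac{\Lambda^2}{\tau_0}\sum_jm_j\frac{(d_j'-d_j)^2}{\min\{d_j,d_j'\}}. \tag{11}$$

Consider one segment $d(s)=(1-s)d^0+sd^1$. The map $s\mapsto y(d(s))$ is continuous on $[0,1]$, and locally Lipschitz on $(0,1)$ by (11). We have
$$\frac{(d_j^1-d_j^0)^2}{d_j(s)}\le\frac{d_j^1}{s}+\frac{d_j^0}{1-s}.$$
Hence (10) and (11) give $\|\dot y(s)\|^2\le\Lambda^2W/(\tau_0s(1-s))$ almost everywhere. Since $\int_0^1(s(1-s))^{-1/2}ds<3.2$, Minkowski's inequality bounds the componentwise maximum along the segment:
$$\big\|\max_sy(d(s))\big\|\le\|y(d^0)\|+\int_0^1\|\dot y\|\,ds\le4.2\,\Lambda\sqrt{W/\tau_0}.$$
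Every link with $x_e>\nu$ attains $y_e=1-\tau_0$ on some segment. Squaring and summing over the segments gives
$$(1-\tau_0)^2\sum_{e:\,x_e>\nu}c_ex_e\le18M\Lambda^2W/\tau_0 .$$
Letting $\nu\to0$ completes the proof. □

In three dimensions the situation changes completely.

**THEOREM 11** (three-dimensional uncertainty) *Let $\mathcal T=\{\tau\}$ with $\tau(0)>0$. For every $B\ge1$ there are a network, an affine map $\omega\mapsto d(\omega)$, and a demand $d^*$ such that the set $D=\{d(\omega)\mid\omega\in[0,1]^3\}\cup\{d^*\}$ satisfies*
$$\operatorname{val}(\mathrm{SP}_D)\le11,\qquad\operatorname{val}(\mathrm{UE}_D)>B .$$
*Every set $D'$ of $N$ scenarios from the convex hull of $D$ satisfies $\operatorname{val}(\mathrm{UE}_{D'})\le11N$.*

We construct a network in which $\omega$ can steer a small flow onto any one of a great many links, for every feasible design costing at most $B$. The steering uses the point on a two-way street that is equally quick to reach from both ends, as in Hotelling (1929).

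PROOF. Put
$$g=\frac1{4B},\qquad f=\frac1{8B^2},\qquad\kappa=\frac1{16B^3},\qquad
\sigma=\frac14\min_{y\in\{1/(2B),\,f,\,\kappa\}}\big(\tau(2y)-\tau(y)\big).$$
Then $0<\sigma\le1/4$. Choose an integer $q>2B/(\kappa\tau_0\sigma)$, and put $s=\sigma/q^2$ and $\eta=\tau_0s/10$. We refer to the unit cost of a link as its length. A *connector* is a link of length $\eta$.

*The network.* An *entry street* of size $n$ and scale $\lambda$ has an origin and nodes $0,\dots,n+1$. A *left gate* leads from the origin to node $0$, and a *right gate* from the origin to node $n+1$. Both gates have length $\lambda$. The remaining links have length $s$. They are $(0,1)$, $(n+1,n)$, and links in both directions between consecutive nodes among $1,\dots,n$. An *exit street* is an entry street with all links reversed, and it ends at a destination.

We form two *selectors*.

- Selector I has scale $\lambda=1$, and has an entry street and an exit street, both of size $q^2$. For each $j=(j_1,j_2)\in\{1,\dots,q^2\}^2$ it has a *row*, that is, a separate link of length $\lambda$. Connectors lead from entry node $j_1$ to the row, and from the row to exit node $j_2$.
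- Selector II has scale $\lambda=q$, an entry street of size $q^3$, and a destination. It has a row of length $\lambda$ for each $j_1\in\{1,\dots,q^3\}$. Connectors lead from entry node $j_1$ to the row, and from the row to the destination.

Each of the three streets satisfies $ns=\lambda\sigma$.

Add a node $o$ with a connector to the start of every row of I, and a node $z$ with a connector from the end of every row of II. Join the end of each row of I to the start of each row of II by a *bridge* of length $\tau_0s/2$. There are $q^7$ bridges.

Each link is the only route between its end nodes. A route from a selector's origin to its destination stays within that selector and uses one row. A route from $o$ to $z$ consists of two connectors, one row of each selector, and the bridge between these rows.

*The demands.* In $d^*$ there is a demand between the end nodes of each link. It equals $1/\lambda$ for gates, $q^{-4}$ for rows, and $1/\sum_ec_e$ for the other links. The demand $d(\omega)$ consists of:

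- $\omega_i/\lambda$ across the left gate and $g/\lambda$ across the right gate of street $i$, for $i=1,2,3$;
- a *through demand* $f/\lambda$ from the origin to the destination of each selector;
- a *probe demand* $\kappa q^{-4}$ from $o$ to $z$.

Capacity for $d^*$ costs at most $6+2+1=9$, and it also suffices for the gate demands in $d(\omega)$. Extra capacity along one fixed route costs at most $4f\le1/2$ for each through demand. For the probe it costs at most $3q\cdot\kappa q^{-4}\le1$. Hence $\operatorname{val}(\mathrm{SP}_D)\le11$. Since $\rho_N\le N$, the last assertion of the theorem follows from Theorem 4.

Suppose now that a feasible design costs at most $B$. Because of $d^*$, all links are built, and every row has capacity at least $q^{-4}$. Every gate has capacity in $[1/\lambda,B/\lambda]$. The rows of a selector have total capacity at most $B/\lambda$.

*Step 1: every row carries through traffic.* Fix $\omega$ and a selector. Let $T$ be the equilibrium time of its through demand, and $t_j$ the time on row $j$. Let $A_j$ be the shortest time from the origin to entry node $j_1$, plus, in selector I, the shortest time from exit node $j_2$ to the destination.

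Every row satisfies $A_j+t_j\ge T-2\eta$. A row with through traffic also satisfies $A_j+t_j\le T$. As the streets are two-way, the numbers $A_j$ differ by at most $2\lambda\sigma$.

By averaging, some row $j^\circ$ has a through flow of at least $f/B=2\kappa$ times its capacity. Thus $t_{j^\circ}\ge\lambda\tau(2\kappa)$. A row $j$ without through traffic would carry at most the probe, so that $t_j\le\lambda\tau(\kappa)\le t_{j^\circ}-4\lambda\sigma$. This would give $A_j+t_j\le T-2\lambda\sigma<T-2\eta$, a contradiction. Therefore
$$T-2\eta\le A_j+t_j\le T\qquad\text{for every row }j. \tag{12}$$

*Step 2: any pair of rows can be made the fastest.* Choose a target row in each selector. This determines one target node on each street. Let $F_i(\omega)$ be the time between the target node of street $i$ and that street's origin or destination through the left gate, minus the corresponding time through the right gate. The functions $F_i$ are continuous. Links other than gates contribute at most $\lambda\sigma$ to $F_i$ in absolute value.

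The saturation of a right gate always lies in $[g/B,\,g+f]\subseteq[2f,\,1/(2B)]$. The saturation of left gate $i$ is at most $f$ when $\omega_i=0$, and at least $1/B$ when $\omega_i=1$. By the choice of $\sigma$,
$$F_i(\omega)\le-3\lambda\sigma\ \text{ if }\omega_i=0,\qquad F_i(\omega)\ge3\lambda\sigma\ \text{ if }\omega_i=1 .$$
A continuous map on the cube with these signs on opposite faces has a zero, by the Poincaré–Miranda theorem (Kulpa 1997). Fix such a zero $\omega$.

On each street, the two routes to or from the target node now take equal time, so both are shortest. Every other node of the street lies on one of them. Its shortest time is therefore smaller than that of the target node by at least $\tau_0s$. Hence, if $j$ is the target row of a selector and $j'\ne j$, then $A_{j'}\le A_j-\tau_0s$. By (12),
$$t_{j'}\ge t_j+\tau_0s-2\eta=t_j+0.8\,\tau_0s .$$

*Step 3: every bridge needs capacity.* Let $t$ be the sum of the times on the two target rows. The probe route through them takes at most $t+\tau_0s/2+2\eta=t+0.7\,\tau_0s$. Every other probe route takes at least $t+0.8\,\tau_0s$. The whole probe demand therefore crosses the bridge between the target rows.

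The targets were arbitrary, so every bridge has capacity at least $\kappa q^{-4}$. The bridges alone cost at least
$$q^7\cdot\kappa q^{-4}\cdot\frac{\tau_0\sigma}{2q^2}=\frac{\kappa\tau_0\sigma q}{2}>B .$$
This contradiction, together with Proposition 1, proves that $\operatorname{val}(\mathrm{UE}_D)>B$. □

For a BPR function of degree $p$ one can take $q=O(B^{3p+4})$, and the network has $O(q^7)$ links. In the worst case, the number of scenarios needed for any fixed accuracy thus grows at least as a power of the network size. The conclusion also holds for the uniform distribution on the convex hull of $D$, which is a four-dimensional polytope with nine vertices.

## 6 Final remarks and future research directions

The model contains no tolls, and fixed tolls can change the constant considerably. Suppose that the network is acyclic and has a common BPR function $a+b\theta^p$. Number the nodes in topological order, and charge the toll $R(j-i)-c_ea$ on link $e=(i,j)$, with $R$ large enough to make all tolls nonnegative. This use of node potentials appears in Colini-Baldeschi *et al.* (2017).

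Up to a constant for each OD pair, the free-flow times then cancel, and the equilibria are those of the function $\theta^p$. Theorem 4 gives a design costing at most $K^{1/(p+1)}\operatorname{val}(\mathrm{SP}_D)$. For the standard BPR function and 100 scenarios, the worst-case factor on acyclic networks falls from about $87$ to at most $2.52$. We do not know the exact constant with tolls, in particular for networks with cycles.

Three further questions remain open. First, Theorems 10 and 11 leave two-dimensional demand sets undecided. Second, for functions outside (6) we obtain a design with the factor $\rho_K$ only from a fixed point theorem, and have no polynomial algorithm for finding it. Third, the lower bounds in Theorems 5 and 9 use the freedom to leave links unbuilt. The bounds of Theorems 4, 10 and 11 remain valid if every link must have positive capacity, but the stability and approximability of that variant may be different.
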